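# Sharp lower bounds for the duration of tests connected with a critical Heston model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuously observed critical Heston model under the strict Feller condition, with the two drift intercepts as the only unknown parameters. Benke and Pap found asymptotically optimal tests for them on a time interval $[0,T]$. We determine how far these tests can be improved if the observation time may depend on the data. Take a simple null hypothesis and a local alternative. The least expected duration, under the null hypothesis, needed to match the best test on $[0,T]$ is asymptotic to a constant times $T/\sqrt{\log T}$. The constant is identified through an optimal stopping problem. We also find the constants for the two tests of Benke and Pap, in the directions where these are asymptotically most powerful. Finally, for large $T$ we construct a one-sided test for the intercept of the variance process which is strictly more powerful, at every alternative, than every test of the same level on $[0,T]$. Its expected duration is $O(T/\sqrt{\log T})$ uniformly in the parameters.

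## 1 Introduction

The Heston model [9] describes a log-price $X$ and its stochastic variance $Y$ by
$$
\begin{cases}
dY_t=(a-bY_t)\,dt+\sigma_1\sqrt{Y_t}\,dW_t,\\
dX_t=(\alpha-\beta Y_t)\,dt+\sigma_2\sqrt{Y_t}\,\big(\varrho\,dW_t+\sqrt{1-\varrho^2}\,dB_t\big),
\end{cases}\tag{1.1}
$$
where $W$ and $B$ are independent standard Wiener processes. The numbers $\sigma_1,\sigma_2>0$, $\varrho\in(-1,1)$ and the initial value $(y_0,x_0)$, with $y_0>0$, are known. The model is subcritical, critical or supercritical according as $b>0$, $b=0$ or $b<0$. We always assume $a>\sigma_1^2/2$.

Overbeck [14] described the local asymptotic behaviour of the likelihood ratios of $Y$, and Benke and Pap [3] treated the pair $(Y,X)$. Results for a discretely observed $Y$, again with deterministic horizons, are due to Ben Alaya, Kebaier and Tran [2] and Ning [13]. For $b=0$ and $\beta$ known, Benke and Pap proved local asymptotic normality (LAN) for $(a,\alpha)$ at rate $\sqrt{\log T}$. They deduced that two score tests are asymptotically optimal [3, Theorem 8.1 and Remark 8.2]. Since the information is logarithmic in $T$, this optimality says little about the time that a test really needs. We determine that time.

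For a simple null hypothesis and a local alternative, we compare the best test on $[0,T]$ with the best test whose expected duration under the null hypothesis is at most $\kappa T/\sqrt{\log T}$. We find the difference of their powers up to $o(1/\log T)$. It changes sign at a finite positive value of $\kappa$, which gives a lower bound for the expected duration together with its attainability (see Theorem 7.1). The constant is given by a variational formula, and no closed form is claimed. The corresponding constants for the tests of [3] are in Theorem 7.2. Thus the horizon of these tests can be divided by a factor of order $\sqrt{\log T}$, and by no more. In the subcritical case only a bounded factor can be saved (see Remark 7.3).

For the composite hypothesis $a\le a_0$, the saving of order $\sqrt{\log T}$ costs nothing at any parameter value. For large $T$, one explicit test beats the entire power envelope of the horizon $T$, at near and distant alternatives alike. Its expected duration is $O(T/\sqrt{\log T})$ uniformly in $(a,\alpha)$ (see Theorem 8.1). The reason is that only paths whose likelihood ratio lies within $O(1/\sqrt{\log T})$ of the critical value need to be followed for a time comparable to $T$.

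The closest work on sequential testing is by Johnson and Peskir [11]. They solved the Bayesian problem for two fixed dimensions of a Bessel process, characterizing the stopping boundaries by integral equations. Our questions concern merging hypotheses and the comparison with fixed horizons. For a Wiener process with drift, the relative saving does not depend on the distance of the hypotheses, see Doerks, Ekström and Wang [6]. The general optimality theory for dependent observations requires information growing faster than $\log t$, see Tartakovsky [16, conditions (12) and (13)]. In our setting Wald's test even has infinite expected duration (see Remark 7.4).

Several ideas below are classical. The time change is Lamperti's [12], and the reduction of testing to optimal stopping goes back to Wald and Wolfowitz [17]. Time change and local time are also used in [11]. Converting a second order loss of power into sample size is the idea of deficiency, see Hodges and Lehmann [10] and Bickel, Chibisov and van Zwet [4]. Truncated tests with linear boundaries were studied by Anderson [1].

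## 2 Sequential tests

We write $\Phi$ for the standard normal distribution function, $\Phi'$ for its density and $\psi$ for the digamma function. The letters $c$ and $C$ denote positive constants which may change from line to line.

Let $(\mathcal G_t)$ be the right-continuous filtration generated by $(Y,X)$ and by an independent uniform variable, which is available at time $0$ for randomization.

**2.1 Definition.** A *sequential test* is a pair $(\tau,\phi)$. Here $\tau$ is a stopping time, almost surely finite under the parameters being tested, and $\phi$ is a $\mathcal G_\tau$-measurable rejection probability. If $\tau\equiv T$, we speak of a *test on $[0,T]$*.

For two simple hypotheses we write $\mathbb P_0,\mathbb P_1$ and $\mathbb E_0,\mathbb E_1$.

**2.2 Lemma.** *Take a class of tests which is closed under randomization and contains tests with $\phi\equiv0$ and $\phi\equiv1$. With suprema over this class, put*
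$$
\Pi(\varepsilon):=\sup\{\mathbb E_1\phi:\mathbb E_0\phi\le\varepsilon\},\qquad F(k):=\sup(\mathbb E_1\phi-k\,\mathbb E_0\phi).
$$
*Then $\Pi(\varepsilon)=\min_{k\ge0}(k\varepsilon+F(k))$ for every $\varepsilon\in(0,1)$.*

**Proof.** Clearly $\Pi(\varepsilon)\le k\varepsilon+F(k)$ for $k\ge0$. The function $\Pi$ is concave and nondecreasing on $[0,1]$, so it has a supergradient $k\ge0$ at $\varepsilon$. For this $k$ and every test in the class,
$$
\mathbb E_1\phi-k\mathbb E_0\phi\le\Pi(\mathbb E_0\phi)-k\mathbb E_0\phi\le\Pi(\varepsilon)-k\varepsilon.\qquad\Box
$$

## 3 Critical Heston models

From now on, except in Remark 7.3, $b=0$ and $\beta$ are known. The parameter is $\theta=(a,\alpha)\in\Theta:=(\sigma_1^2/2,\infty)\times\mathbb R$, and $Y$ stays positive. Put
$$
m:=\frac a{\sigma_1^2}-\frac12>0,\qquad A_t:=\sigma_1^2\int_0^t\frac{ds}{Y_s},\qquad L:=\log\frac{\sigma_1^2T}{y_0}.
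$$
Define the processes $\xi$ and $\chi$ by
$$
\xi_{A_t}:=\log\frac{Y_t}{y_0},\qquad \chi_{A_t}:=\frac{\sigma_1}{\sigma_2}\int_0^t\frac{dX_s+\beta Y_s\,ds}{Y_s}.
$$

**3.1 Lemma.** *Under $\mathbb P_\theta$ we have $A_\infty=\infty$. In the time-changed filtration, $(\xi,\chi)$ is a Brownian motion with unit variances, correlation $\varrho$ and drift $(m,\alpha/(\sigma_1\sigma_2))$. Stopping times $\tau$ correspond to stopping times $\nu=A_\tau$ of this filtration, and*
$$
\frac\tau T=e^{-L}\int_0^\nu e^{\xi_u}\,du.\tag{3.1}
$$

**Proof.** By Itô's formula, $\xi_{A_t}-mA_t$ and $\chi_{A_t}-\alpha A_t/(\sigma_1\sigma_2)$ are continuous local martingales. Both have quadratic variation $A_t$, and their covariation is $\varrho A_t$. On $\{A_\infty<\infty\}$, $\log Y_t$ would have a finite limit, which forces $A_\infty=\infty$. Now apply Lévy's characterization and $dt=\sigma_1^{-2}Y_t\,dA_t$. $\Box$

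For bounded stopping times $\nu$, Itô's formula gives
$$
\mathbb E e^{\xi_\nu}=e^{\xi_0}+\big(m+\tfrac12\big)\,\mathbb E\int_0^\nu e^{\xi_u}\,du.\tag{3.2}
$$
Introduce
$$
H_y:=\inf\{u\ge0:\xi_u\ge y\},\qquad I_y:=\inf\Big\{u\ge0:\int_0^ue^{\xi_s}\,ds\ge e^y\Big\}.
$$
Then $A_T=I_L$, and (3.2) yields
$$
\mathbb E\int_0^{H_y}e^{\xi_u}\,du\le2e^y.\tag{3.3}
$$

**3.2 Lemma.** *For $y\ge1$ the following hold, with constants locally uniform in $m$:*

(i) *$\mathbb P(|I_y-H_y|>v)\le Ce^{-cv}$ for all $v\ge0$;*

(ii) *$m\,\mathbb E(I_y-H_y)=\psi(2m+1)-\log2+O(e^{-y})$;*

(iii) *$\mathbb E|\xi_{I_y}-y|^n\le C_n$ and $\mathbb E|I_y-y/m|^n\le C_ny^{n/2}$ for every $n\in\mathbb N$.*

**Proof.** Markov's inequality and (3.3) give $\mathbb P(I_y<H_{y-v})\le2e^{-v}$. By (3.2),
$$
\mathbb P(I_y>H_{y+v})\le e^{-y-v}\big(1+(m+\tfrac12)e^y\big).
$$
Outside these two events, $|I_y-H_y|\le H_{y+v}-H_{y-v}$. This difference exceeds $4v/m$ with probability at most $\mathbb P(\xi_{4v/m}<2v)\le e^{-mv/2}$. This proves (i).

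The transition law of $Y$ is a scaled noncentral chi-square law [5]. In our notation, $2\exp(\xi_{I_y}-y)$ is a gamma variable with unit scale and shape $2m+1+\pi_y$, where $\pi_y$ is Poisson with mean $2e^{-y}$. This gives the first bound in (iii). By Wald's identity it also gives
$$
m\,\mathbb E(I_y-H_y)=\mathbb E\xi_{I_y}-y=\mathbb E\psi(2m+1+\pi_y)-\log2.
$$
Since $0\le\psi(2m+1+\pi_y)-\psi(2m+1)\le\pi_y$, we get (ii). Finally, $(H_y-y/m)_{y\ge0}$ is a centred Lévy process with all moments finite. Together with (i), this gives the second bound in (iii). $\Box$

## 4 Radon–Nikodym derivatives and local time

Fix distinct points $\theta_i=(a_i,\alpha_i)\in\Theta$, $i=0,1$. In the rest of the paper, $m:=a_0/\sigma_1^2-1/2$. Put
$$
\mathbf S:=\begin{bmatrix}\sigma_1^2&\varrho\sigma_1\sigma_2\\ \varrho\sigma_1\sigma_2&\sigma_2^2\end{bmatrix},\qquad
\delta:=\frac{\sqrt{(\theta_1-\theta_0)^\top\mathbf S^{-1}(\theta_1-\theta_0)}}{\sigma_1},\qquad
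r:=\frac{a_1-a_0}{\sigma_1^2\delta}\in[-1,1].
$$
By [3, Corollary 6.2] and Lemma 3.1, the density process of $\mathbb P_1$ with respect to $\mathbb P_0$ is, in the new time,
$$
\Lambda_u=\exp(\delta\zeta_u-\delta^2u/2).
$$
Here $\zeta$ is a linear combination of the centred coordinates of $(\xi,\chi)$. Under $\mathbb P_0$ it is a standard Wiener process having correlation $r$ with $\xi$. For $k>0$ put
$$
D_u:=\zeta_u-\frac{\delta u}2-\frac{\log k}\delta,\qquad\text{so that}\qquad\Lambda_u=ke^{\delta D_u}.
$$
Let $\ell$ be the local time of $D$ at $0$, normalized as an occupation density.

**4.1 Lemma.** *For every sequential test $(\tau,\phi)$, with $\nu=A_\tau$,*
$$
\mathbb E_1\phi-k\,\mathbb E_0\phi\le\mathbb E_0(\Lambda_\nu-k)^+=(1-k)^++\frac{k\delta}2\,\mathbb E_0\ell_\nu.
$$
*Equality holds if $\phi=1$ on $\{D_\nu>0\}$ and $\phi=0$ on $\{D_\nu<0\}$.*

**Proof.** The left side equals $\mathbb E_0[\phi(\Lambda_\nu-k)]$, which gives the inequality and the case of equality. By the Itô–Tanaka formula, $(\Lambda\wedge k)+k\delta\ell/2$ is a local martingale under $\mathbb P_0$. Localization, followed by bounded and monotone convergence, gives
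$$
\mathbb E_0(\Lambda_\nu\wedge k)=(1\wedge k)-\frac{k\delta}2\,\mathbb E_0\ell_\nu.
$$
Subtract this from $\mathbb E_0\Lambda_\nu=1$. $\Box$

We need two standard facts, see [15, Chapter VI]. First, Tanaka's formula and Wald's identity give, for integrable stopping times $\nu\le\nu'$,
$$
\mathbb E_0(\ell_{\nu'}-\ell_\nu)\le\sqrt{\mathbb E_0(\nu'-\nu)}+\delta\,\mathbb E_0(\nu'-\nu).\tag{4.1}
$$
Second, let the starting point $D_0=w$ vary, and let $\nu\le\nu'$ be functionals of the increments of $(D,\xi)$ which do not depend on $w$. For Borel $f\ge0$, the occupation formula gives
$$
\int_{\mathbb R}f(w)\,\mathbb E_{D_0=w}(\ell_{\nu'}-\ell_\nu)\,dw=\mathbb E\int_\nu^{\nu'}f(D_0-D_u)\,du.\tag{4.2}
$$

## 5 An optimal stopping problem

Fix $m>0$ and $r\in[-1,1]$. For $\delta\in[0,1]$, let $(D,\xi)$ be a Brownian motion started at $(w,x)$, with unit variances, correlation $r$ and drift $(-\delta/2,m)$. Put
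$$
V_\delta(w,x):=\sup_\nu\mathbb E\Big(\ell_\nu-\int_0^\nu e^{\xi_u}\,du\Big),
$$
where $\nu$ runs over bounded stopping times. By monotone convergence, one may equally use all stopping times whose *cost* $\mathcal C(\nu):=\mathbb E\int_0^\nu e^{\xi_u}\,du$ is finite. Independent randomization does not change the value.

**5.1 Definition.** Put
$$
\gamma_R:=m\int_{\mathbb R}V_0(w,-R)\,dw-R,\qquad\gamma:=\inf_{R\in\mathbb N}\gamma_R,\qquad
K(m,r):=\frac{\exp\{\psi(2m+1)-1-\gamma\}}{2\sqrt m}.
$$

Proposition 6.1 will show that $\gamma$ is finite, so that $0<K(m,r)<\infty$.

**5.2 Lemma.** *There are $J\in\mathbb N$ and $\delta_0>0$, depending only on $m$, with the following properties. Write $G_\delta(w,x):=\mathbb E\ell_{H_J}$ for the starting point $(w,x)$. For $\delta\in[0,\delta_0]$ and $R\in\mathbb N$:*

(i) *$0\le V_\delta(w,-R)\le G_\delta(w,-R)$, and $\int_{\mathbb R}G_\delta(w,-R)\,dw=(R+J)/m$;*

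(ii) *$\int_{|w|>j}G_\delta(w,-R)\,dw\le Ce^{-cj}$ for $j\ge R$, with $c,C$ depending only on $m$;*

(iii) *$V_\delta(\cdot,-R)\to V_0(\cdot,-R)$ in $L^1(\mathbb R)$ as $\delta\to0$.*

**Proof.** Let $x=-R$, let $\nu$ be bounded, and put $\nu'=\nu\wedge H_j$ with $j\in\mathbb N$. Since $\mathbb E(\xi_{\nu'}-x)\ge0$, formula (3.2) gives
$$
(m+\tfrac12)\,\mathcal C(\nu)\ge\mathbb E\big(e^{\xi_{\nu'}}-e^x-e^x(\xi_{\nu'}-x)\big)\ge(e^j-1-j)\,\mathbb P(\nu\ge H_j).
$$
The last step uses that the integrand is nonnegative and that $e^x(1+j-x)\le1+j$. By (4.1), the local time gained between $H_j$ and $H_{j+1}$ has conditional mean at most $m^{-1/2}+m^{-1}$. Summing over $j\ge J$, with $J$ large enough, we obtain
$$
\mathbb E\ell_\nu\le G_\delta(w,x)+\tfrac12\,\mathcal C(\nu).\tag{5.1}
$$
This proves the upper bound in (i). The lower bound follows from $\nu=0$, and the integral is given by (4.2).

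By (4.2) and the Cauchy–Schwarz inequality, the integral in (ii) is at most
$$
(\mathbb EH_J^2)^{1/2}\;\mathbb P\Big(\sup_{u\le H_J}|D_u-D_0|>j\Big)^{1/2}.
$$
Put $u_j:=2(J+1)j/m$. As $R+J\le(J+1)j$, we have $\mathbb EH_J^2\le Cj^2$ and $\mathbb P(H_J>u_j)\le e^{-cj}$. Choose $\delta_0:=\min\{1,m/(2J+2)\}$. Then the drift moves $D$ by at most $j/2$ on $[0,u_j]$. The Gaussian maximal inequality now proves (ii).

For (iii), couple the processes by $D^\delta_u=D^0_u-\delta u/2$. Tanaka's formula gives
$$
|\mathbb E\ell^\delta_\nu-\mathbb E\ell^0_\nu|\le\delta\,\mathbb E\nu.
$$
In either supremum we may restrict attention to stopping times with nonnegative expected payoff. By (5.1) and (4.1), their costs are bounded by a constant depending only on $m$ and $R$. The same then holds for $\mathbb E\nu$, because (3.2) and convexity give $me^x\,\mathbb E\nu\le(m+\frac12)\mathcal C(\nu)$. Hence $\sup_w|V_\delta(w,-R)-V_0(w,-R)|\to0$. Together with (i) and (ii), this proves (iii). $\Box$

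## 6 Asymptotics of expected local times

In this section and the next, $\theta_0\in\Theta$ and $h=(h_1,h_2)^\top\ne0$ are fixed, and $T\to\infty$. Put
$$
\theta_1:=\theta_0+\frac h{\sqrt{\log T}},\qquad
\lambda:=\Big(\frac{h^\top\mathbf S^{-1}h}{a_0-\sigma_1^2/2}\Big)^{1/2}.\tag{6.1}
$$
Then
$$
\delta=\lambda\sqrt{\frac m{\log T}},\qquad r=\frac{h_1}{\sigma_1\sqrt{h^\top\mathbf S^{-1}h}}.
$$
Let $k_T\to k\in(0,\infty)$, and define $D$ and $\ell$ with the threshold $k_T$. Put
$$
z(k):=\frac\lambda2+\frac{\log k}\lambda,\qquad p:=\sqrt m\,\Phi'(z(k)).
$$
By Lemma A.1, for large $T$ the variable $D_{H_x}$ has a density $f_x$ under $\mathbb P_0$, and
$$
\sup_wf_x(w)\le\frac C{\sqrt x}\quad(x\ge1),\qquad
\sqrt L\,f_{x_T}(w_T)\to p\quad\text{if }\ \frac{x_T}L\to1,\ \ \frac{w_T}{\sqrt L}\to0.\tag{6.2}
$$
The strong Markov property, (4.2) and dominated convergence therefore give, for each fixed $y\in\mathbb R$,
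$$
\sqrt L\,\mathbb E_0(\ell_{H_{L+y}}-\ell_{H_L})\to\frac{py}m.\tag{6.3}
$$

**6.1 Proposition.** *The number $\gamma$ is finite. For $s\in\mathbb R$ put*
$$
v_T(s):=\sup_\nu\mathbb E_0\Big(\ell_\nu-e^{-L-s}\int_0^\nu e^{\xi_u}\,du\Big),
$$
*where $\nu$ runs over bounded stopping times. Then*
$$
\sqrt L\,\big(v_T(s)-\mathbb E_0\ell_{H_L}\big)\to\frac pm\,(s+\gamma).
$$

**Proof.** Fix $R\in\mathbb N$. Write $\nu_j:=H_{L+s-j}$ and
$$
\bar v_{T,R}:=\mathbb E_0\ell_{\nu_R}+\mathbb E_0V_\delta(D_{\nu_R},-R).
$$
By (6.2), (6.3) and Lemma 5.2(iii),
$$
\sqrt L\,(\bar v_{T,R}-\mathbb E_0\ell_{H_L})\to\frac pm\,(s+\gamma_R).\tag{6.4}
$$
Dropping the cost incurred before $\nu_R$ and using the strong Markov property, we get $v_T(s)\le\bar v_{T,R}$.

For a bound in the other direction, use the following rule. Inspect the path at the times $\nu_j$, for the integers $j$ with $R\le j\le(L+s)/2$. Stop at the first of these times at which $|D_{\nu_j}|>j$. If this never happens, continue from $\nu_R$ with a rule arbitrarily close to optimal for $V_\delta(D_{\nu_R},-R)$. The payoff of this rule falls short of $\bar v_{T,R}$ for two reasons.

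First, stopping at $\nu_j$ forfeits later gains. By Lemma 5.2(i), their conditional mean is at most $G_\delta(D_{\nu_j},-j)$. By (6.2) and Lemma 5.2(ii), the total loss is at most
$$
\sum_j\mathbb E_0\big[G_\delta(D_{\nu_j},-j);\,|D_{\nu_j}|>j\big]\le\frac C{\sqrt L}\sum_{j\ge R}e^{-cj}.
$$

Second, the time before $\nu_R$ must be paid for. By (3.3), the cost before the first inspection is $O(e^{-L/2})$. The interval $[\nu_j,\nu_{j-1}]$ is used only if $|D_{\nu_j}|\le j$. By (3.3) and (6.2), its expected cost is therefore at most $Cje^{-j}/\sqrt L$.

Thus there are finite numbers $\eta_R\to0$ such that
$$
0\le\sqrt L\,(\bar v_{T,R}-v_T(s))\le\eta_R+o(1).
$$
By (6.4), the sequence in the statement has upper limit at most $(p/m)(s+\gamma)$. Its lower limit is at least $(p/m)(s+\gamma_R)-\eta_R$ for every $R$. Each $\gamma_R$ is finite by Lemma 5.2(i), so $\gamma$ is finite. Using $\gamma_R\ge\gamma$ and letting $R\to\infty$ completes the proof. $\Box$

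**6.2 Proposition.** *We have*
$$
\sqrt L\,\mathbb E_0(\ell_{A_T}-\ell_{H_L})\to\frac pm\,\big(\psi(2m+1)-\log2\big).
$$

**Proof.** Put $y:=L^{1/3}$, $x:=L-y$ and
$$
A':=\inf\Big\{u\ge H_x:\int_{H_x}^ue^{\xi_s}\,ds\ge e^L\Big\}\ge A_T.
$$
The variables $A'-H_x$ and $H_L-H_x$ are the times $I_y$ and $H_y$ of the path $\xi_{H_x+\cdot}-x$. Applying Lemma 3.2(ii) at $y$ and at $L$, we get $\mathbb E_0(A'-A_T)=O(e^{-y})$. By (4.1), we may therefore replace $A_T$ by $A'$.

The increments after $H_x$ are independent of $D_{H_x}$. Hence (4.2) gives, with an oriented integral,
$$
\sqrt L\,\mathbb E_0(\ell_{A'}-\ell_{H_L})=\mathbb E_0\int_{H_L}^{A'}\sqrt L\,f_x(D_{H_x}-D_u)\,du.
$$
The interval $[H_x,A'\vee H_L]$ has length $O_{\mathbb P}(y)$, so the oscillation of $D$ on it is $o_{\mathbb P}(\sqrt L)$. By (6.2), the integrand is bounded and tends to $p$ in probability, uniformly over the range of integration. The variables $A'-H_L$ are uniformly integrable by Lemma 3.2(i). The limit of their means is given by Lemma 3.2(ii), and the assertion follows. $\Box$

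## 7 The sharp lower bound

For the hypotheses (6.1), let $\Pi_T(\varepsilon)$ be the largest power of a test on $[0,T]$ with $\mathbb E_0\phi\le\varepsilon$. Let $\Pi_T^\kappa(\varepsilon)$ be the supremum of the powers of sequential tests with
$$
\mathbb E_0\phi\le\varepsilon,\qquad\mathbb E_0\tau\le\frac{\kappa T}{\sqrt{\log T}}.
$$
The least expected duration compatible with level $\varepsilon$ and power $\pi$ is
$$
\mathcal T_T(\varepsilon,\pi):=\inf\{\mathbb E_0\tau:\ \mathbb E_0\phi\le\varepsilon,\ \mathbb E_1\phi\ge\pi\}.
$$

**7.1 Theorem.** *Let $b=0$ and $\beta$ be known, let $\theta_0\in\Theta$ and $h\ne0$, and consider the simple hypotheses (6.1). Let $\varepsilon_T\to\varepsilon\in(0,1)$ and $z:=\Phi^{-1}(1-\varepsilon)$. Then, for every $\kappa>0$, as $T\to\infty$,*
$$
\Pi_T^\kappa(\varepsilon_T)-\Pi_T(\varepsilon_T)=\frac{\lambda\,\Phi'(z-\lambda)}{2\log T}\Big(\log\frac{\kappa}{K(m,r)\,\Phi'(z)}+o(1)\Big).\tag{7.1}
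$$
*Consequently,*
$$
\mathcal T_T\big(\varepsilon_T,\Pi_T(\varepsilon_T)\big)\sim K(m,r)\,\Phi'(z)\,\frac T{\sqrt{\log T}}.\tag{7.2}
$$

**Proof.** Let $k_T\to k\in(0,\infty)$. Let $\ell_T^*$ be the supremum of $\mathbb E_0\ell_{A_\tau}$ over sequential tests with $\mathbb E_0\tau\le\kappa T/\sqrt{\log T}$. With $s_*:=\log(\kappa m/p)$, we first show that
$$
\sqrt L\,(\ell_T^*-\mathbb E_0\ell_{H_L})\to\frac pm\,(s_*+\gamma+1).\tag{7.3}
$$
By (3.1), $\ell_T^*\le v_T(s_*)+e^{-s_*}\kappa/\sqrt{\log T}$. So Proposition 6.1 gives the upper bound in (7.3).

For the lower bound, fix $s<s_*$. Choose bounded stopping times $\nu_T=A_{\tau_T}$ whose payoffs are within $1/L$ of $v_T(s)$. For every $s'$,
$$
v_T(s')\ge v_T(s)-\frac1L+(e^{-s}-e^{-s'})\,\frac{\mathbb E_0\tau_T}T.
$$
Apply Proposition 6.1, and then let $s'$ tend to $s$ from either side. This gives
$$
\frac{\sqrt L\,\mathbb E_0\tau_T}T\to\frac{pe^s}m<\kappa.
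$$
Hence $\tau_T$ meets the constraint for large $T$, and
$$
\sqrt L\,\mathbb E_0(\ell_{\nu_T}-\ell_{H_L})\to\frac pm\,(s+\gamma+1).
$$
Letting $s\uparrow s_*$ proves (7.3).

Let $F_T$ and $F_T^\kappa$ be the functions of Lemma 2.2 for the tests on $[0,T]$ and for the tests with $\mathbb E_0\tau\le\kappa T/\sqrt{\log T}$. Combine Lemma 4.1, (7.3) and Proposition 6.2, and use $k\Phi'(z(k))=\Phi'(z(k)-\lambda)$. We obtain
$$
F_T^\kappa(k_T)-F_T(k_T)=\frac{k_T\delta}2\,(\ell_T^*-\mathbb E_0\ell_{A_T})
=\frac{\lambda\Phi'(z(k)-\lambda)}{2\log T}\Big(\log\frac\kappa{K(m,r)\Phi'(z(k))}+o(1)\Big).\tag{7.4}
$$

By LAN [3, Theorem 8.1], $\log\Lambda_{A_T}$ converges in law under $\mathbb P_0$ to $\lambda N-\lambda^2/2$, where $N$ is standard normal. Since $F_T(k)=1-\mathbb E_0(\Lambda_{A_T}\wedge k)$, and in view of (7.4), both convex functions $k\varepsilon_T+F_T(k)$ and $k\varepsilon_T+F_T^\kappa(k)$ converge on $(0,\infty)$ to
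$$
k\varepsilon+\mathbb E\big(e^{\lambda N-\lambda^2/2}-k\big)^+.
$$
The limit has the unique minimizer $k_*:=e^{\lambda z-\lambda^2/2}$, and $z(k_*)=z$. By convexity, the minimizers of both functions tend to $k_*$. By Lemma 2.2, the left side of (7.1) lies between the values of $F_T^\kappa-F_T$ at these two minimizers. Thus (7.4) implies (7.1).

For large $T$, the right side of (7.1) is negative if $\kappa<K(m,r)\Phi'(z)$, and positive if $\kappa>K(m,r)\Phi'(z)$. This proves (7.2). $\Box$

The tests of Benke and Pap [3, Remark 8.2] are $\phi_T^{(j)}:=\mathbf 1\{S_T^{(j)}>z\}$, $j=1,2$, where
$$
S_T^{(1)}:=\sqrt{\frac m{\log T}}\int_0^T\frac{dY_s-a_0\,ds}{Y_s},\qquad
S_T^{(2)}:=\frac{\sigma_1}{\sigma_2}\sqrt{\frac m{\log T}}\int_0^T\frac{dX_s-(\alpha_0-\beta Y_s)\,ds}{Y_s}.
$$
If $h$ is a positive multiple of the $j$-th column of $\mathbf S$, then $S_T^{(j)}=\sqrt{m/\log T}\,\zeta_{A_T}$. So $\phi_T^{(j)}$ is asymptotically most powerful in this direction. Here $r=1$ for $j=1$, and $r=\varrho$ for $j=2$.

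**7.2 Theorem.** *In the setting of Theorem 7.1, let $j\in\{1,2\}$, let $h$ be a positive multiple of the $j$-th column of $\mathbf S$, and let $\varepsilon_T:=\mathbb E_0\phi_T^{(j)}$. Then*
$$
\Pi_T(\varepsilon_T)-\mathbb E_1\phi_T^{(j)}=\frac{\lambda\Phi'(z-\lambda)}{2\log T}\Big(\frac{\lambda^2(1-r^2)}{4m}+o(1)\Big).\tag{7.5}
$$
*Consequently,*
$$
\mathcal T_T\big(\varepsilon_T,\mathbb E_1\phi_T^{(j)}\big)\sim K(m,r)\,\Phi'(z)\exp\Big\{-\frac{\lambda^2(1-r^2)}{4m}\Big\}\frac T{\sqrt{\log T}}.
$$

**Proof.** By LAN, $\varepsilon_T\to1-\Phi(z)$. Hence the last assertion follows by comparing (7.5) with (7.1). In the proof of (7.5), we evaluate $D$, $\Lambda$ and $\xi$ at $A_T$. Put
$$
N_T:=\sqrt{\frac m{\log T}}\,(\xi-mA_T)=S_T^{(1)}.
$$
Under $\mathbb P_0$, this converges in law to a standard normal variable $N$.

For a threshold $k_T$, we can write $\phi_T^{(j)}=\mathbf 1\{D>Q\}$, where
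$$
Q=q_T-\frac\delta2\Big(A_T-\frac Lm\Big)=q_T+\frac{\lambda N_T}{2m}-\frac{\delta(\xi-L)}{2m},\qquad
q_T:=z\sqrt{\frac{\log T}m}-\frac{\log k_T}\delta-\frac{\delta L}{2m}.\tag{7.6}
$$
Every bounded family $q_T$ corresponds to thresholds $k_T\to k_*$. By Lemmas 2.2 and 4.1, the left side of (7.5) is the minimum over $k_T$ of
$$
e_T:=k_T\varepsilon_T+F_T(k_T)-\mathbb E_1\phi_T^{(j)}=\mathbb E_0\big[\,|\Lambda-k_T|;\ D\text{ lies between }0\text{ and }Q\,\big].
$$
As shown above, the minimizers tend to $k_*$. Put
$$
\Omega_T:=\{|A_T-L/m|\le L^{3/4},\ |\xi-L|\le L^{1/4}\}.
$$
The drift of $\xi$ under $\mathbb P_1$ is $m+O(L^{-1/2})$. So by Lemma 3.2(iii), the complement of $\Omega_T$ has probability $o(1/L)$ under both hypotheses. Its contribution to $e_T$ is thus $o(1/L)$.

*The case $j=1$.* Here $N_T=z+(D-Q)\sqrt{m/\log T}$. Choose $q_T=-\lambda z/(2m)$. Then (7.6) becomes
$$
Q+\frac\delta{2m}(Q-D)=-\frac\delta{2m}(\xi-L).
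$$
If $D$ lies between $0$ and $Q$, the two terms on the left have the same sign, and so $|D|\le\delta|\xi-L|/(2m)$. Therefore
$$
e_T\le C\delta^2\,\mathbb E_0\big[|\xi-L|;\,|D|\le1\big]+o(1/L).
$$
This is $o(1/L)$, by Lemma 3.2(iii) and because $\mathbb P_0(|D|\le1)\to0$. This proves (7.5) for $j=1$.

*The case $j=2$.* Given $Y$, the variable $D$ is normal under $\mathbb P_0$, with mean $Q+(\varrho N_T-z)\sqrt{(\log T)/m}$ and variance $(1-\varrho^2)A_T$. At points within distance $O_{\mathbb P}(1)$ of $Q$, its conditional density multiplied by $\sqrt L$ equals
$$
\sqrt{\frac m{1-\varrho^2}}\;\Phi'\Big(\frac{z-\varrho N_T}{\sqrt{1-\varrho^2}}\Big)+o_{\mathbb P}(1).
$$
Suppose that $q_T\to q\in\mathbb R$. On $\Omega_T$, the conditional expectation defining $e_T$, multiplied by $\sqrt L/(k_T\delta)$, is at most $CQ^2$. This bound is uniformly integrable by Lemma 3.2(iii). Hence
$$
\begin{aligned}
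\frac{\sqrt L\,e_T}{k_T\delta}&\to\frac12\,\mathbb E\Big[\Big(q+\frac{\lambda N}{2m}\Big)^2\sqrt{\frac m{1-\varrho^2}}\,\Phi'\Big(\frac{z-\varrho N}{\sqrt{1-\varrho^2}}\Big)\Big]\\
&=\frac{\sqrt m\,\Phi'(z)}2\Big[\Big(q+\frac{\lambda\varrho z}{2m}\Big)^2+\frac{\lambda^2(1-\varrho^2)}{4m^2}\Big].
\end{aligned}
$$
If instead $|q_T|\to\infty$, the left side tends to infinity. To see this, keep only the values of $D$ within distance $1$ of $Q$, use $|e^{\delta D}-1|/\delta\ge\frac12\min\{|D|,1/\delta\}$, and apply Fatou's lemma.

Both conclusions hold along subsequences. So the minimum is asymptotically attained at $q=-\lambda\varrho z/(2m)$. Substituting $\delta$ and $k_*$ gives (7.5). $\Box$

**7.3 Remark.** There is no unbounded saving in the subcritical case. Let $b>0$, and let the drift parameters differ by $O(T^{-1/2})$ under the two hypotheses. Itô's formula for $y-\log y$, which is bounded below, gives
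$$
\mathbb E_0\int_0^\tau\Big(bY_s+\frac{a_0-\sigma_1^2/2}{Y_s}\Big)ds\le C+(a_0+b)\,\mathbb E_0\tau.
$$
By [3, Corollary 6.2], the Kullback–Leibler divergence up to time $\tau$ is therefore at most $C(1+\mathbb E_0\tau)/T$. If the power exceeds the size by a fixed amount, Pinsker's inequality gives $\mathbb E_0\tau\ge cT$ for large $T$.

**7.4 Remark.** Wald's test does not attain (7.2). Let $\nu=A_\tau$ be the exit time of $\Lambda$ from a fixed interval $(k',k'')$ with $0<k'<1<k''<\infty$. Brownian scaling gives $\mathbb P_0(\nu>u)\ge ce^{-C\delta^2u}$. Also $\mathbb P_0(\xi_u<mu/2)\le e^{-m^2u/8}$. By (3.1), for all large $T$,
$$
\mathbb E_0\tau\ge\frac{y_0}{\sigma_1^2}\int_0^\infty e^{mu/2}\big(ce^{-C\delta^2u}-e^{-m^2u/8}\big)^+du=\infty.
$$
For a similar effect with slowly accumulating signals in white noise, compare Golubev and Khas'minskii [8].

## 8 A uniformly better test

The rules of Section 7 are tuned to one alternative. For the hypothesis $a\le a_0$, a single rule gives the saving at all parameter values.

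Given $M,U>0$, let $\tau^*$ be the first time $t$ at which
$$
\log\frac{Y_t}{\sigma_1^2T}\ge M-\frac m4\,(U-A_t)\qquad\text{or}\qquad A_t=U.\tag{8.1}
$$
Put $\phi^*=1$ if the first condition holds at $\tau^*$, and $\phi^*=0$ otherwise. This test uses only $Y$.

**8.1 Theorem.** *Let $b=0$ and $\beta$ be known, let $a_0>\sigma_1^2/2$, and let $\varepsilon_T\to\varepsilon\in(0,1)$. There are constants $M,C,T_0$ and numbers $U=U_T$ such that the following hold for all $T\ge T_0$.*

(i) *The probability $\mathbb E_\theta\phi^*$ depends only on $a$, is nondecreasing in $a$, and equals $\varepsilon_T$ at $a=a_0$.*

(ii) *$\displaystyle\sup_{\theta\in\Theta}\mathbb E_\theta\tau^*\le CT/\sqrt{\log T}$.*

(iii) *Let $\phi$ be any test on $[0,T]$ with $\mathbb E_{(a_0,\alpha)}\phi\le\varepsilon_T$ for all $\alpha$. Then $\mathbb E_\theta\phi^*>\mathbb E_\theta\phi$ for every $\theta\in\Theta$ with $a>a_0$.*

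(iv) *Let $\phi$ be any test on $[0,T]$ with $\mathbb E_{(a_0,\alpha)}\phi\ge\varepsilon_T$ for all $\alpha$. Then $\mathbb E_\theta\phi^*<\mathbb E_\theta\phi$ for every $\theta\in\Theta$ with $a<a_0$.*

**Proof.** The constant $M$ will be chosen at the end. Below, "large $T$" may depend on $M$, but never on $\theta$. Put $x_*:=L+M$, $\nu:=A_{\tau^*}$ and $z:=\Phi^{-1}(1-\varepsilon)$. The test rejects if and only if
$$
\max_{u\le U}\,(\xi_u-mu/4)\ge x_*-mU/4.
$$
The probability of this event is nondecreasing in the drift of $\xi$. When $a=a_0$, it increases continuously from $0$ to $1$ as $U$ runs through $(0,4x_*/m)$. Choose $U$ so that it equals $\varepsilon_T$. This proves (i).

Clearly $U\to\infty$ as $T\to\infty$. When $a=a_0$, time reversal shows that the above maximum exceeds $\xi_U-mU/4$ by a stochastically bounded amount. Therefore
$$
\frac{x_*-mU}{\sqrt U}\to z,\qquad U\sim\frac Lm.\tag{8.2}
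$$

Splitting the range of integration at $U/2$ gives the elementary bound
$$
\int_0^U\frac{e^{-v(U-u)}}{\sqrt{2\pi u}}\,du\le\frac1{v\sqrt U},\qquad v>0.\tag{8.3}
$$
On $\{\nu>u\}$ we have $\xi_u<x_*-m(U-u)/4$. Under every $\theta$, the density of $\xi_u$ is at most $(2\pi u)^{-1/2}$. By (3.1) and (8.3),
$$
\mathbb E_\theta\tau^*\le Te^M\int_0^U\frac{e^{-m(U-u)/4}}{\sqrt{2\pi u}}\,du\le\frac{4e^MT}{m\sqrt U}.
$$
With (8.2), this proves (ii).

Now take any $\theta_1=(a_1,\alpha_1)\in\Theta$ with $a_1\ne a_0$, and compare it with
$$
\theta_0:=\big(a_0,\ \alpha_1-\varrho\sigma_2(a_1-a_0)/\sigma_1\big).
$$
Put $m_1:=a_1/\sigma_1^2-1/2$ and $\bar m:=(m+m_1)/2$, so that $\bar m>m/2$. The difference $\theta_1-\theta_0$ is a multiple of the first column of $\mathbf S$. Hence
$$
\Lambda_u=\exp\{(m_1-m)(\xi_u-\bar mu)\}.
$$
Choose $k$ so that $\Lambda_u=k$ exactly when $\xi_u=y(u)$, where
$$
y(u):=x_*+\bar m(u-U).
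$$
Since $\bar m>m/4$, the test rejects only when $\xi_\nu\ge y(\nu)$, and it accepts only when $\xi_\nu<y(\nu)$. Thus $\phi^*$ gives equality in Lemma 4.1 if $a_1>a_0$, and $1-\phi^*$ does so if $a_1<a_0$. Apply the inequality of that lemma to $\phi$ and to $1-\phi$, respectively. We see that both (iii) and (iv) follow from
$$
\mathbb E_0\ell_\nu>\mathbb E_0\ell_{A_T}\qquad\text{for all }\bar m>m/2.\tag{8.4}
$$

To prove (8.4), we use the bridge formula for local time [7]. For every stopping time $\nu'$ of $\xi$, it states that
$$
\mathbb E_0\ell_{\nu'}=\int_0^\infty g(u)\,\mathbb P^u(\nu'\ge u)\,du,\qquad
g(u):=\frac1{\sqrt{2\pi u}}\exp\Big\{-\frac{(y(u)-mu)^2}{2u}\Big\}.
$$
Here, under $\mathbb P^u$, the path $(\xi_s)_{s\le u}$ is a Brownian bridge from $0$ to $y(u)$. With $q_1(u):=\mathbb P^u(\nu<u)$ and $q_2(u):=\mathbb P^u(A_T\ge u)$, we get
$$
\mathbb E_0\ell_\nu-\mathbb E_0\ell_{A_T}=\int_0^Ug\,(1-q_2)\,du-\int_0^Ug\,q_1\,du-\int_U^\infty g\,q_2\,du.\tag{8.5}
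$$

By (8.2), $x_*-mU/4\ge mU/2$ for large $T$. Also $\bar m-m/4\ge\bar m/2$. The formula for the probability that a Brownian bridge crosses a line gives, for $u<U$,
$$
q_1(u)=\exp\Big\{-\frac{2(x_*-mU/4)(\bar m-m/4)(U-u)}u\Big\}\le e^{-m\bar m(U-u)/2}.
$$
By (8.3), the second integral in (8.5) is at most $2/(m\bar m\sqrt U)$.

Next, let $u\ge U/2\ge1$ and $y(u)\ge L$. On $\{A_T\ge u\}$ we have $\int_{u-1}^ue^{\xi_s}\,ds\le e^L$, and hence $\int_{u-1}^u\xi_s\,ds\le L$ by Jensen's inequality. Under $\mathbb P^u$, the last integral is normal with mean $y(u)(1-1/(2u))$ and variance at most $1/3$. For large $T$ we have $L/U\le2m$, so the exponential Markov inequality gives
$$
q_2(u)\le\exp\Big\{L-y(u)+\frac{y(u)}{2u}+\frac16\Big\}\le C_1e^{-(y(u)-L)/2},\qquad C_1:=e^{2m+1/6}.\tag{8.6}
$$
Hence the third integral in (8.5) is at most $C_1/(\bar m\sqrt U)$.

In the first integral, keep only the range $U-M/(2\bar m)\le u\le U$. Its length is less than $M/m$, so $u\ge U/2$ there for large $T$. On this range $y(u)-L\ge M/2$. By (8.6), $q_2\le1/2$ there as soon as $C_1e^{-M/4}\le1/2$. Further, $|\bar m-m|\le\bar m$ implies
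$$
|y(u)-mu|\le|x_*-mU|+M/2.
$$
By (8.2), for large $T$ we thus have $g(u)\ge c_1/\sqrt U$ on this range, where $c_1:=e^{-z^2-1}/\sqrt{2\pi}$. Altogether,
$$
\mathbb E_0\ell_\nu-\mathbb E_0\ell_{A_T}\ge\frac1{\bar m\sqrt U}\Big(\frac{c_1M}4-\frac2m-C_1\Big).
$$
The constants $c_1$ and $C_1$ depend neither on $M$ nor on $\bar m$. Choosing first $M$ and then $T_0$ large enough proves (8.4). $\Box$

**8.2 Remark.** The size of $\phi_T^{(1)}$ at $a=a_0$ does not depend on $\alpha$. Take this size as $\varepsilon_T$. Then, for large $T$, the test (8.1) has a strictly smaller error probability than $\phi_T^{(1)}$ at every $\theta\in\Theta$ with $a\ne a_0$, and the same one at $a=a_0$.

The order in (ii) cannot be improved. Indeed, let $h$ be a positive multiple of the first column of $\mathbf S$. The Neyman–Pearson test on $[0,T]$ for the hypotheses (6.1) then uses only $Y$, so it is one of the competitors in (iii). By Theorem 7.1, every family of sequential tests with properties (i) and (iii) satisfies
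$$
\liminf_{T\to\infty}\frac{\sqrt{\log T}}T\,\mathbb E_{(a_0,\alpha)}\tau\ge K(m,1)\,\Phi'(z)>0\qquad\text{for each }\alpha\in\mathbb R.
$$

## Appendix

## A A local limit theorem at passage times

**A.1 Lemma.** *In the setting of Section 6, for large $T$ and all $x\ge1$, the variable $D_{H_x}$ has a continuous density $f_x$ under $\mathbb P_0$, and (6.2) holds.*

**Proof.** Given $\xi$, the variable $D_{H_x}-D_0$ is normal, with mean $r(x-mH_x)-\delta H_x/2$ and variance $(1-r^2)H_x$. For $\operatorname{Re}s\ge0$ we have
$$
\mathbb E_0e^{-sH_x}=\exp\big\{x\big(m-\sqrt{m^2+2s}\big)\big\}.
$$
So the characteristic function of $D_{H_x}-D_0$ is $e^{x\Psi(v)}$, where
$$
\Psi(v)=irv+m-\sqrt{\omega(v)},\qquad\omega(v):=m^2+i(2rm+\delta)v+(1-r^2)v^2.
$$
If $\delta\le m/4$, then $\operatorname{Re}\omega\ge m^2$ and $|\omega|^2\ge m^4+m^2v^2$. Since $\operatorname{Re}\sqrt\omega=\sqrt{(|\omega|+\operatorname{Re}\omega)/2}$, it follows that
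$$
\operatorname{Re}\Psi(v)\le-c\min\{v^2,|v|^{1/2}\},\tag{A.1}
$$
with $c$ depending only on $m$. Fourier inversion now gives a continuous density and the first part of (6.2).

Near zero,
$$
\Psi(v)=-\frac{i\delta v}{2m}-\frac{v^2}{2m}+O(\delta v^2+|v|^3).
$$
Recall that $D_0=-(\log k_T)/\delta$ and $\delta\sqrt L\to\lambda\sqrt m$. If $x_T/L\to1$, the characteristic function of $D_{H_{x_T}}/\sqrt L$ therefore tends to
$$
\exp\Big\{-\frac{iv\,z(k)}{\sqrt m}-\frac{v^2}{2m}\Big\}.
$$
By (A.1), it is dominated by $\exp(-c\min\{v^2,|v|^{1/2}\})$ for some $c>0$. Hence the densities converge uniformly to the normal density with mean $-z(k)/\sqrt m$ and variance $1/m$. The value of this density at $0$ is $p$, which proves the second part of (6.2). $\Box$
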